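# Compressive Spectral Estimation for Nonstationary Random Processes Without Amplification of the Spectral Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jung, Tauböck, and Hlawatsch bounded the mean-square error (MSE) of an estimator that recovers the Rihaczek spectrum (RS) of a Gaussian process from a few values of the ambiguity function (AF). In their bound, the spectral energy outside the $K$ strongest of $S'$ time-frequency cells is multiplied by about $S'/K$. We show that, for a fixed set of lags inside the support of the expected AF, no reconstruction method avoids such a factor. We then remove it by measuring the AF at lags where its expectation is negligible, because the envelope of the AF fluctuations at these lags determines the RS. One fixed set of $K/\alpha$ lags, up to logarithmic factors, gives a compression error of the order of the tail energy plus $\alpha$. For every Gaussian process, our bound is at most a constant times the earlier one. Lower bounds show that it is optimal up to logarithmic factors in the strongly underspread limit, unless the tail is very small. We also give a deterministic construction with a number of lags linear in $K$.

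## I. Introduction

A nonstationary random process is usually observed only once, so its time-dependent spectrum must be estimated without ensemble averaging. This is feasible for *underspread* processes, whose expected AF (EAF) is concentrated on a set $\mathcal A$ of $S\ll N$ time-frequency (TF) lags, where $N$ is the signal length [2], [3]. The minimum variance unbiased (MVU) estimator of the RS evaluates the AF at all of these lags. In tasks such as spectrum sensing, most of the energy occupies a few TF cells, and fewer lags should suffice.

Jung, Tauböck, and Hlawatsch [1] made this precise. They represent the RS on a grid of $S'\ge S$ points, measure the AF at $P\ge CK\log^4S'$ random lags, and apply basis pursuit. Their main result bounds the normalized MSE for a Gaussian process by

$$\left[\sqrt{m_X+\frac SN}+\sqrt{\frac{(S'-K)D^2}{S'K}\,\tilde\sigma_X(K)}\right]^2. \tag{1}$$

Here $m_X$ is the fraction of EAF energy outside $\mathcal A$, $\tilde\sigma_X(K)$ is a sparsity profile, and $D$ is a constant. The bound rests on the restricted isometry property (RIP), so one draw of the lags serves all processes. This matters when the lags are built into hardware. Let $\tau_X$ be the relative spectral energy outside the $K$ strongest grid points. Then (1) is at least $m_X+S/N+D^2\tau_X(S'-K)/K$ (see Section V-A). A background with relative energy of order $K/S'$ therefore makes it vacuous.

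Later work in compressed sensing does not remove this factor for fixed lags. Sharper RIP estimates [4]–[6] reduce $P$ to $CK\log(2K)\log(2S'/K)$ but leave (1) unchanged. Sparse Fourier algorithms [7]–[9] do not amplify the tail, but their guarantees hold for each signal separately, over a random draw of the samples. Cohen, Dahmen, and DeVore [10] showed that the same guarantee with fixed linear measurements requires a number of measurements proportional to the dimension. Compressive covariance estimators such as [11], [12] concern stationary processes and repeated realizations.

In this paper, we construct one lag set and one estimator whose normalized MSE is, for every Gaussian process, at most

$$C\left[m_X+\frac SN+\tau_X+\min\Big\{\alpha\,\tau_X\frac{S'}K,\ \alpha+\eta_X\Big\}\right]. \tag{2}$$

The accuracy $\alpha\in(0,1]$ is a design parameter, and the number of lags is $K/\alpha$ times four logarithms. The term $\eta_X$ measures the EAF at certain sampled lags outside $\mathcal A$. It vanishes, for example, when the correlation time of the process does not exceed the time-lag extent of $\mathcal A$. The obstruction of [10] does not apply because the estimator uses the *fluctuations* of the AF, in which the process itself gives the spectral tail random phases.

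Recovering an intensity from fluctuations is an old idea [14]. Our sequence of bandpass filtering, rectification, and lowpass filtering is close to speckle demodulation in HiLo microscopy [15]. Uncorrelated or randomly signed coefficients are known to help sparse recovery [16], [17]. Hindberg and Olhede [13] analyzed the AF outside the EAF support in order to suppress it by thresholding. To our knowledge, these AF values have not been used to obtain a uniform compressive error bound from one realization.

Section II fixes the setting, and Section III represents the RS as an envelope. Section IV defines the estimator. Section V proves (2) and gives a deterministic variant. Section VI presents lower bounds. Longer derivations are given in the appendices.

*Notation.* $C$ and $c$ are positive absolute constants that may change between occurrences, and $j^2=-1$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For $\lambda\in\mathbb Z^2$ and $z\in\mathbb T^2=(\mathbb R/\mathbb Z)^2$, let $e_\lambda(z)=e^{j2\pi\lambda\cdot z}$. The grid $\Lambda(n_1,n_2)\subset\mathbb T^2$ consists of the points $(i_1/n_1,i_2/n_2)$ with integers $i_1,i_2$. For a function $g$ on a grid $\Lambda$ and a list $\Omega$ of frequencies, put

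$$\|g\|_\Lambda^2=\operatorname{mean}_\Lambda|g|^2,\qquad \mathsf Fg(\nu)=\operatorname{mean}_\Lambda(g\,e_\nu^*),\qquad \|g\|_\Omega^2=\frac{|\Lambda|}{|\Omega|}\sum_{\nu\in\Omega}|\mathsf Fg(\nu)|^2 .$$

## II. EAF and RS

Throughout, $\mathbf x=(X[0]\cdots X[N-1])^T$ is zero-mean, circularly symmetric complex Gaussian with correlation matrix $\mathbf\Gamma\neq\mathbf 0$. We write $\mathbf x=\mathbf\Gamma^{1/2}\mathbf w$, where $\mathbf w$ is standard white noise.

Let $\omega=e^{j2\pi/N}$. The unitary TF shifts $(\mathbf J_\lambda\mathbf x)[n]=\omega^{\lambda_2n}X[n-\lambda_1]$, with indices modulo $N$, satisfy

$$\mathbf J_\lambda\mathbf J_\mu=\omega^{-\lambda_1\mu_2}\mathbf J_{\lambda+\mu}. \tag{3}$$

The $N^2$ matrices $\mathbf J_\lambda/\sqrt N$ form an orthonormal basis. The AF is $A_X[\lambda]=\mathbf x^H\mathbf J_\lambda^H\mathbf x$, and the EAF is $\bar A_X=\mathrm E A_X$. With $\gamma_\lambda=\bar A_X[\lambda]/N$, the correlation matrix and the RS are

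$$\mathbf\Gamma=\sum_{\lambda\bmod N}\gamma_\lambda\mathbf J_\lambda,\qquad \bar R_X[n,k]=\sum_{\lambda\bmod N}\gamma_\lambda\, e_\lambda(-k/N,\,n/N). \tag{4}$$

The normalized MSE of an estimator $\hat R$ is $\varepsilon=\mathrm E\|\hat R-\bar R_X\|^2/\|\bar R_X\|^2$. Our estimators are positively homogeneous in the AF values. Except in the lower bounds, we may therefore assume $\|\mathbf\Gamma\|_F^2=N$, that is, $\sum|\gamma_\lambda|^2=1$.

As in [1], let $\mathcal A=\{-M,\dots,M\}\times\{-L,\dots,L\}$ with $0\le M,L<\lfloor N/2\rfloor$, and let $S=|\mathcal A|$. Fix integers $\Delta M\ge2M+1$ and $\Delta L\ge2L+1$, which need not divide $N$. Set $\Lambda_0=\Lambda(\Delta M,\Delta L)$ and $S'=|\Lambda_0|$. Define

$$\boldsymbol\gamma=(\gamma_\lambda)_{\lambda\in\mathcal A},\qquad f=\sum_{\lambda\in\mathcal A}\gamma_\lambda e_\lambda,\qquad m_X=1-\|\boldsymbol\gamma\|^2 .$$

An estimate $\hat{\boldsymbol\gamma}\in\mathbb C^{\mathcal A}$ defines an RS estimate through (4), and

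$$\varepsilon=m_X+\mathrm E\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma\|^2. \tag{5}$$

We use three standard Gaussian facts [18], [19]. First, for every matrix $\mathbf Q$,

$$\operatorname{var}\{\mathbf w^H\mathbf Q\mathbf w\}=\|\mathbf Q\|_F^2,\qquad\text{hence}\qquad\operatorname{var}\{\mathbf x^H\mathbf Q\mathbf x\}\le N\|\mathbf Q\|^2. \tag{6}$$

Second, a quadratic polynomial $Y$ in Gaussian variables satisfies $\|Y\|_{L^p}\le(p-1)\|Y\|_{L^2}$ for $p\ge2$ (hypercontractivity). Third, $\operatorname{var}\{F(\mathbf w)\}\le\frac12\mathrm E\|\nabla F\|^2$ for real, locally Lipschitz $F$ (the Poincaré inequality).

The MVU estimate is $\hat\gamma^{\rm MVU}_\lambda=A_X[\lambda]/N$ for $\lambda\in\mathcal A$. By (6), each entry has variance at most $1/N$.

## III. Envelope Representation of the RS

### A. TF Localization

Let $t\ge1$ be an integer with $t^2S\le N/30$. Put

$$M_1=t(2M+1),\quad L_1=t(2L+1),\quad \Lambda=\Lambda(4M_1,4L_1),\quad B=|\Lambda|=16t^2S .$$

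We represent the frequencies of $\Lambda$ by $\mathcal B=\{-2M_1,\dots,2M_1-1\}\times\{-2L_1,\dots,2L_1-1\}$.

Let $\psi_a(m)=a^{-1/2}\cos(\pi m/(2a))$ for $|m|<a$, and zero otherwise. The window $\psi(\mu)=\psi_{M_1}(\mu_1)\psi_{L_1}(\mu_2)$ has unit norm. For $z\in\Lambda$, define the localization filter $\mathbf V_z=B^{-1/2}\sum_\mu\psi(\mu)e_\mu^*(z)\mathbf J_\mu$. Orthogonality gives

$$\sum_{z\in\Lambda}\mathbf V_z^H\mathbf V_z=\mathbf I,\qquad\|\mathbf V_z\|_F^2=N/B. \tag{7}$$

For a lag $\kappa=(\kappa_1,0)$, (3) gives

$$\mathbf V_z^H\mathbf J_\kappa^H\mathbf V_z=\frac1B\sum_{\nu\in\mathcal B}\phi_\kappa(\nu)e_\nu(z)\mathbf J^H_{\kappa+\nu},\qquad \phi_\kappa(\nu)=\sum_\mu\psi(\mu)\psi(\mu+\nu)\,\omega^{\kappa_1(\mu_2+\nu_2)-\mu_1\nu_2}, \tag{8}$$

and $|\phi_\kappa|\le1$. The mean local power is $r(z)=(B/N)\,\mathrm E\|\mathbf V_z\mathbf x\|^2\ge0$.

Put $\delta=\sqrt{m_X}+4/t$. Appendix A shows, in the spirit of the underspread calculus of [3], that

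$$\sum_z\|\mathbf V_z\mathbf\Gamma-r(z)\mathbf V_z\|_F^2\le N\delta^2,\qquad\|r-f\|_\Lambda\le\delta,\qquad\|r\|_\Lambda\le1, \tag{9}$$

$$|\phi_0(\lambda)-1|\le4/t\qquad(\lambda\in\mathcal A). \tag{10}$$

### B. The Fluctuation Field

From now on, $\kappa=(3M_1,0)$ and $\mathbf T_z=\mathbf V_z^H\mathbf J_\kappa^H\mathbf V_z$. Define

$$Z(z)=\sqrt{B/N}\;\mathbf x^H\mathbf T_z\mathbf x,\qquad\text{so that}\qquad\mathsf FZ(\nu)=\frac{\phi_\kappa(\nu)}{\sqrt{BN}}A_X[\kappa+\nu]. \tag{11}$$

Each Fourier coefficient of $Z$ thus costs one AF measurement. Its time lag lies in $(M,N/6]$, so the measurement is outside $\mathcal A$.

Let $W(z)=\sqrt{B/N}\,\mathbf w^H\mathbf T_z\mathbf w$ be the same field for white noise. It has mean zero, since $\operatorname{tr}\mathbf T_z=0$ by (8). The central fact is that $Z_0=Z-\mathrm EZ$ is close to $rW$. Appendix B proves that, for every deterministic $a:\Lambda\to\mathbb C$,

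$$\mathrm E\Big|\sum_za(z)\big(Z_0(z)-r(z)W(z)\big)\Big|^2\le4B\delta^2\max|a|^2, \tag{12}$$

$$\mathrm E\Big|\sum_za(z)W(z)\Big|^2\le B\|a\|_\Lambda^2, \tag{13}$$

$$\operatorname{var}\Big\{\sum_za(z)|W(z)|\Big\}\le2B\|a\|_\Lambda^2, \tag{14}$$

$$\chi(z):=\mathrm E|W(z)|\ge1/288. \tag{15}$$

The calibration constants $\chi(z)$ do not depend on the process. These relations suggest estimating the RS by lowpass filtering $|Z|/\chi$.

## IV. Compressive RS Estimator

### A. Sparse Reconstruction

We need two known results.

- Let $\mathbf H\in\mathbb C^{n\times n}$ have unimodular entries and satisfy $\mathbf H^H\mathbf H=n\mathbf I$. Suppose $Ck\log(2k)\log(2en/k)\le P\le n/2$. Then $P$ distinct uniformly random rows, divided by $\sqrt P$, have restricted isometry constant of order $k$ at most $1/7$ with probability at least $1-C/n$ [6, Thm. 1.6].
- Suppose $\mathbf M$ has restricted isometry constant of order $26s$ at most $1/7$. Then $24s$ steps of orthogonal matching pursuit, applied to $\mathbf M\mathbf g+\mathbf e$, recover $\mathbf g$ with Euclidean error at most $C(s^{-1/2}\sigma_s(\mathbf g)_1+\|\mathbf e\|)$. Here $\sigma_s(\mathbf g)_1$ is the $\ell_1$ distance from $\mathbf g$ to the $s$-sparse vectors [20], [21, Thm. 6.25].

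On a grid $\Lambda$ of $n$ points, draw a set $\Omega$ of

$$\lceil Cs\log(2s)\log(2+n/s)\rceil \tag{16}$$

frequencies, or take all frequencies if this number exceeds $n/2$. For large enough $C$, with probability at least $0.9$ we obtain a decoder $\mathcal D$ that reads only $\mathsf Fh|_\Omega$ and satisfies, for all $h$,

$$\|\mathcal Dh-g\|_\Lambda\le C\|h-g\|_\Omega\quad\text{for every $s$-sparse }g, \tag{17}$$

$$\|\mathcal Dh-h\|_\Lambda\le C\sqrt{n/s}\;\operatorname{mean}_\Lambda|h|. \tag{18}$$

We call such a set *$s$-stable*. All sets below are chosen once and then fixed. Expectations refer to the process alone.

### B. The Compressive RS Estimator

Fix $1\le K\le S'$ and $\alpha\in(0,1]$. If $S>N/1920$, we use no lags and output zero, so that $\varepsilon=1\le1920S/N$. Otherwise, the estimator consists of four steps.

1. *Envelope estimate.* Let $t$ be the largest integer with $t^2\le\min\{1/\alpha,N/(30S)\}$. Put $q=\lceil\log_4(2t)\rceil$ and $s=K(32qt)^2$. Take an $s$-stable set $\Omega_1\subseteq\mathcal B$, measure the AF on $\kappa+\Omega_1$, and compute $\hat Z=\mathcal DZ$ using (11). Set
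$$\hat\gamma^{(1)}_\lambda=\mathsf F\big(|\hat Z|/\chi\big)(\lambda),\qquad\lambda\in\mathcal A. \tag{19}$$

2. *Direct estimate.* On $\Lambda_0$, take a $\lceil K/\alpha\rceil$-stable set $\Omega_2$ with $|\Omega_2\cap\mathcal A|\le10|\Omega_2|S/S'$. By Markov's inequality, a random draw has both properties with probability at least $0.8$. With $\hat f=\sum_{\mathcal A}\hat\gamma_\lambda^{\rm MVU}e_\lambda$, set $\hat\gamma^{(2)}_\lambda=\mathsf F(\mathcal D\hat f)(\lambda)$. This is the estimator of [1] with a different decoder.

3. *Spectrogram estimate.* Use Section III-A with $t=8$, and let $G(z)=(B/N)\|\mathbf V_z\mathbf x\|^2$. By (8), $\mathsf FG(\nu)=\phi_0(\nu)A_X[\nu]/N$. Take a $\lceil C_0K/\alpha\rceil$-stable set $\Omega_3$, where $C_0$ is a large absolute constant. Set $\hat\gamma^{(3)}_\lambda=\mathsf F(\mathcal DG)(\lambda)/\phi_0(\lambda)$.

4. *Combination.* Measure $A_X[0]$ and put $h=\sqrt{S/K}\,A_X[0]/N$. Let $\operatorname{proj}(\mathbf y;\mathbf c,\rho)$ denote the projection of $\mathbf y$ onto the ball with center $\mathbf c$ and radius $\rho$. The output $\hat{\boldsymbol\gamma}$ is given by
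$$\hat{\boldsymbol\gamma}^{(4)}=\operatorname{proj}\big(\hat{\boldsymbol\gamma}^{(2)};\hat{\boldsymbol\gamma}^{(3)},\tfrac14\sqrt\alpha\,h\big),\quad\rho=\sqrt\alpha\,\big(h-\|\hat{\boldsymbol\gamma}^{(4)}\|\big)_+,\quad\hat{\boldsymbol\gamma}=\operatorname{proj}\big(\hat{\boldsymbol\gamma}^{(1)};\hat{\boldsymbol\gamma}^{(4)},\rho\big). \tag{20}$$

Step 1 removes the amplification of the tail. Steps 2–4 attain the minimum in (2) without knowledge of $\tau_X$ or $\eta_X$. By (16), the total number of measured lags is

$$P\le C\,\frac K\alpha\,\log^2\frac2\alpha\,\log\frac{2K}\alpha\,\log\frac{2S'}K. \tag{21}$$

## V. MSE Bounds

### A. Parameters

Besides $m_X$, our bound involves

$$\tau_X=\min_{\mathcal G\subseteq\Lambda_0,\ |\mathcal G|\le K}\frac{\|f1_{\mathcal G^c}\|^2_{\Lambda_0}}{\|\mathbf\Gamma\|_F^2/N},\qquad\eta_X=\frac1{|\Omega_1|}\sum_{\nu\in\Omega_1}\frac{|\bar A_X[\kappa+\nu]|^2}{\|\mathbf\Gamma\|_F^2}. \tag{22}$$

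We set $\eta_X=0$ if no lags are used. Below, $\mathcal G$ is a minimizing set.

In our normalization, the profile of [1] is $\tilde\sigma_X(K)=\sum_{z\in\Lambda_0\setminus\mathcal G}\mathrm E|\hat f(z)|^2$. Since $\mathrm E\hat f=f$, we have $\tilde\sigma_X(K)\ge S'\tau_X$, as used in Section I.

Write $d_i=\|\hat{\boldsymbol\gamma}^{(i)}-\boldsymbol\gamma\|$ and $d=\|\hat{\boldsymbol\gamma}-\boldsymbol\gamma\|$.

### B. Bound on the Error of the Envelope Estimate

Sparsity on $\Lambda_0$ must first be transferred to the finer grid $\Lambda$. Appendix C uses $r\ge0$ to construct a deterministic set $\mathcal E\subseteq\Lambda$ with

$$|\mathcal E|\le s,\qquad\|r1_{\mathcal E^c}\|_\Lambda\le16\,(\delta+\sqrt{\tau_X}+1/t). \tag{23}$$

Put $\Delta=m_X+\tau_X+t^{-2}$. The field $g=r1_{\mathcal E}W$ is $s$-sparse, and $Z_0-g=(Z_0-rW)+r1_{\mathcal E^c}W$. Apply (12) with $a=e_\nu^*$ and (13) with $a=e_\nu^*r1_{\mathcal E^c}$. This gives $\mathrm E|\mathsf F(Z_0-g)(\nu)|^2\le C\Delta/B$ at *every* frequency $\nu$. Consequently,

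$$\mathrm E\|Z_0-g\|_\Omega^2\le C\Delta\qquad\text{for every fixed list }\Omega. \tag{24}$$

This is where the factor $S'/K$ disappears: in mean square, the tail of the fluctuation field cannot concentrate on the sampled frequencies.

Now let $\hat Z$ be any estimate inserted in (19). Since $r\ge0$,

$$\frac{|\hat Z|}\chi-f=\frac{|\hat Z|-|rW|}\chi+r\Big(\frac{|W|}\chi-1\Big)+(r-f).$$

By (15), the first term has norm at most $288(\|\hat Z-g\|_\Lambda+\|r1_{\mathcal E^c}W\|_\Lambda)$. Here $\mathrm E\|r1_{\mathcal E^c}W\|_\Lambda^2\le C\Delta$, because (13) implies $\mathrm E|W(z)|^2\le1$.

The second term has mean zero. By (9), (14), and (15), each of its Fourier coefficients has variance at most $C/B$. The $S$ coefficients in $\mathcal A$ therefore contribute at most $C/t^2$. The third term has norm at most $\delta$. Hence

$$\mathrm Ed_1^2\le C\big(\Delta+\mathrm E\|\hat Z-g\|_\Lambda^2\big). \tag{25}$$

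For $\hat Z=\mathcal DZ$, we use (17), (24), and $\|\mathrm EZ\|_{\Omega_1}^2\le\eta_X$, which follows from (11). Since $t^{-2}\le4\max\{\alpha,30S/N\}$, we obtain

$$\mathrm Ed_1^2\le C\,(m_X+S/N+\tau_X+\alpha+\eta_X). \tag{26}$$

### C. Bounds on the Errors of the Other Two Estimates

Applying (17) with the sparse function $f1_{\mathcal G}$ gives

$$d_2\le C\|\hat f-f\|_{\Omega_2}+C\|f1_{\mathcal G^c}\|_{\Omega_2}+\sqrt{\tau_X}.$$

By the choice of $\Omega_2$, $\mathrm E\|\hat f-f\|_{\Omega_2}^2\le10S/N$. By Parseval's identity, $\|f1_{\mathcal G^c}\|^2_{\Omega_2}\le\tau_XS'/|\Omega_2|$. Since $|\Omega_2|\ge\min\{S',K/\alpha\}$,

$$\mathrm Ed_2^2\le C\,(S/N+\tau_X+\alpha\tau_XS'/K). \tag{27}$$

In Step 3, $G$ is nonnegative with mean $A_X[0]/N$, its grid has $1024S$ points, and $|\phi_0|\ge1/2$ on $\mathcal A$ by (10). For large enough $C_0$, (18) therefore gives $\|\hat{\boldsymbol\gamma}^{(3)}-\hat{\boldsymbol\gamma}^{\rm MVU}\|\le\frac14\sqrt\alpha\,h$. With $\xi=\|\hat{\boldsymbol\gamma}^{\rm MVU}-\boldsymbol\gamma\|$,

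$$d_3\le\tfrac14\sqrt\alpha\,h+\xi,\qquad\mathrm E\xi^2\le S/N. \tag{28}$$

### D. Combining the Bounds

The projection $\mathbf p=\operatorname{proj}(\mathbf y;\mathbf c,\rho)$ lies in the ball and is nonexpansive in $\mathbf y$. Thus

$$\|\mathbf p-\boldsymbol\gamma\|\le\|\mathbf c-\boldsymbol\gamma\|+\rho,\qquad\|\mathbf p-\boldsymbol\gamma\|\le\|\mathbf y-\boldsymbol\gamma\|+(\|\mathbf c-\boldsymbol\gamma\|-\rho)_+. \tag{29}$$

Together with (28), this yields $d_4\le\frac12\sqrt\alpha\,h+\xi$ and $d_4\le d_2+\xi$.

By (20), $\sqrt\alpha\,h\le\rho+\sqrt\alpha(1+d_4)$. The first bound on $d_4$ then implies $d_4\le\rho+\sqrt\alpha+2\xi$. The second inequality in (29) gives

$$d\le d_1+\sqrt\alpha+2\xi. \tag{30}$$

Next, the Cauchy–Schwarz inequality gives $\gamma_0=\operatorname{mean}_{\Lambda_0}f\le\sqrt{K/S'}\,\|\boldsymbol\gamma\|+\sqrt{\tau_X}$. Hence

$$h\le\|\boldsymbol\gamma\|+\sqrt{\tau_XS/K}+\xi',\qquad\xi'=\sqrt{S/K}\,|A_X[0]/N-\gamma_0|,$$

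where $\mathrm E\xi'^2\le S/N$. It follows that $\rho\le d_4+\sqrt{\alpha\tau_XS/K}+\xi'$. The first inequality in (29) now gives

$$d\le2(d_2+\xi)+\sqrt{\alpha\tau_XS/K}+\xi'. \tag{31}$$

Inserting (26) into (30) and (27) into (31), and using (5), proves our main result.

**Theorem 1.** *For every $1\le K\le S'$ and $\alpha\in(0,1]$, the estimator of Section IV-B uses a fixed set of lags whose size obeys (21). For every zero-mean, circularly symmetric complex Gaussian process,*

$$\frac{\mathrm E\|\hat R-\bar R_X\|^2}{\|\bar R_X\|^2}\le C\left[m_X+\frac SN+\tau_X+\min\Big\{\alpha\,\tau_X\frac{S'}K,\ \alpha+\eta_X\Big\}\right].$$

For $K\le S'/2$, the first entry of the minimum shows that this bound never exceeds a constant times (1).

The second entry is the improvement. We have $\eta_X=0$ whenever the EAF is supported on $\mathcal A$, which is the model behind the MVU design in [1]. We also have $\eta_X=0$ for every time-varying moving-average process of order at most $M$, however its coefficients vary. For large $S'$, the choice $\alpha=1/\log S'$ stays within the budget $CK\log^4S'$ of [1]. For these processes, it replaces the term $\tau_XS'/K$ by $\tau_X+1/\log S'$.

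### E. A Deterministic Lag Set

Small coherence can replace the RIP in Step 1. Keep $t$ and $s$ from that step, and put $P=\lceil st^2\log^3(4B)\rceil$ and $\beta=\sqrt{2\log(4B)/P}$. Following the method of conditional expectations, build a list $\Omega$ of $P$ frequencies from $\mathcal B$ one at a time. Each new frequency is chosen to minimize

$$\sum_{z\in\Lambda\setminus\{0\}}\ \sum_{i=0}^3\exp\Big(\beta\,\Re\Big\{j^i\sum_{\nu\in\Omega}e_\nu(z)\Big\}\Big).$$

A uniformly random choice multiplies each term by at most $e^{\beta^2/2}$ on average, by Hoeffding's lemma. The final sum is therefore at most $(4B)^2$. Thus $H=P^{-1}\sum_{\nu\in\Omega}e_\nu$ satisfies $|H(z)|\le\mu_0:=2\sqrt{\log(4B)/P}$ for $z\neq0$.

Compute $Y=(B/P)\sum_{\nu\in\Omega}\mathsf FZ(\nu)e_\nu$. Let $\hat Z$ retain the $s$ entries of $Y$ of largest modulus, and apply (19).

Suppose the EAF vanishes on $\kappa+\Omega$. Then $Y=Z_0+I$, where $I(z)=\sum_{z'\ne z}H(z-z')Z_0(z')$. By (7), $\|\sum_za(z)\mathbf T_z\|\le\max|a|$, so (6) gives $\mathrm E|I(z)|^2\le B\mu_0^2$. Hypercontractivity with $p=\log(4B)$ yields

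$$\mathrm E\max_z|I(z)|^2\le CB\mu_0^2\log^2(4B).$$

Let $\mathcal H$ be the union of the supports of $\hat Z$ and $g$, so $|\mathcal H|\le2s$. Since $\hat Z$ is a best $s$-term approximation of $Y1_{\mathcal H}$,

$$\|\hat Z-g\|_\Lambda\le2\|(Y-g)1_{\mathcal H}\|_\Lambda\le2\|Z_0-g\|_\Lambda+2\sqrt{2s/B}\,\max|I|.$$

By (24) with the full list $\mathcal B$, and by the choice of $P$, the mean square of this expression is at most $C\Delta$. With (25) and (5), we have proved the following.

**Theorem 2.** *A set of at most $CK\alpha^{-2}\log^2(2/\alpha)\log^3(2S/\alpha)$ lags, all with time lag in $(M,N/6]$, can be constructed deterministically in a number of operations polynomial in $S'/\alpha$. For every Gaussian process whose EAF vanishes at these lags, the associated estimator satisfies $\varepsilon\le C(m_X+S/N+\tau_X+\alpha)$.*

## VI. Lower Bounds

We consider the strongly underspread limit, in which $N\to\infty$ while $M,L,K,P$ and $\tau_0\in(0,1/2]$ are fixed. Take $\Delta M=2M+1$ and $\Delta L=2L+1$, so that $S'=S$. For each $N$, let $\Omega_N$ be a set of at most $P$ lags, and let $\beta_N\ge0$. Define

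$$\mathcal R=\liminf_{N\to\infty}\ \inf_{\hat R}\ \sup\{\varepsilon:\ \tau_X\le\tau_0,\ m_X\le\beta_N\}.$$

The infimum is over all estimators based on $A_X|_{\Omega_N}$, and the supremum is over Gaussian processes. Appendix D proves the following.

**Theorem 3.** *Assume $C\log^2(1/\tau_0)\le K\le P\le cS$.*

*(a) If $\beta_N=0$ and $\Omega_N\subseteq\mathcal A$, then $\mathcal R\ge c\min\{1,\tau_0S/P\}$.*

*(b) If $N\beta_N\to\infty$, the same bound holds for arbitrary $\Omega_N$.*

*(c) If $\beta_N=0$ and $\tau_0\ge C(P/S)\log S$, then $\mathcal R\ge c(\tau_0+K/P)$ for arbitrary $\Omega_N$.*

Part (a) covers the estimator of [1] and every replacement of its decoder. In the regime of (c), all such methods have worst-case error bounded below by an absolute constant. By contrast, Theorem 1 with $\alpha=C(K/P)\log^4S$ (or the zero estimator, if this exceeds one) shows that the best lag sets satisfy

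$$c\Big(\tau_0+\frac KP\Big)\le\mathcal R\le C\Big(\tau_0+\frac KP\log^4S\Big).$$

Part (b) shows that $\eta_X$ cannot be dropped from Theorem 1. It also shows that the first entry of the minimum is optimal up to logarithms when $\beta_N\to0$ and $N\beta_N\to\infty$.

## VII. Conclusion

The AF values discarded by the MVU estimator carry enough information to estimate the RS. Measuring a few of them removes the amplification of the spectral tail for a fixed lag set, which no method confined to the EAF support can do.

The gain concerns guarantees that are uniform over processes; we claim none when the error is also averaged over random lags. Our constants are large, and the unit coefficient of $m_X+S/N$ in (1) is not retained. The lower bounds are asymptotic in $N$. The exact logarithmic factors remain open, as does the optimal rate for exactly underspread processes with $\tau_0\ll(P/S)\log S$.

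## Appendix A: Derivation of (9) and (10)

For $\lambda\in\mathcal A$, let

$$\vartheta_\lambda(\mu)=\psi(\mu-\lambda)\,\omega^{-(\mu_1-\lambda_1)\lambda_2}-\psi(\mu).$$

The sequence $\psi_a(\cdot-1)-\psi_a$ has at most $2a$ nonzero entries, each of modulus at most $\pi a^{-3/2}/2$. Hence $\|\psi_a(\cdot-m)-\psi_a\|\le3|m|/a$, and

$$\|\vartheta_\lambda\|\le\frac{3M}{M_1}+\frac{3L}{L_1}+\frac{2\pi M_1L}N\le\frac3t+\frac{\pi tS}N\le\frac4t.$$

Since $\phi_0(\lambda)=1+\sum_\mu\psi(\mu)\vartheta_\lambda(\mu)$, this proves (10).

Let $\mathbf\Gamma_{\mathcal A}=\sum_{\lambda\in\mathcal A}\gamma_\lambda\mathbf J_\lambda$. By (3),

$$\mathbf V_z\mathbf\Gamma_{\mathcal A}-f(z)\mathbf V_z=B^{-1/2}\sum_\mu e_\mu^*(z)\,\mathbf J_\mu\sum_{\lambda\in\mathcal A}\gamma_\lambda\vartheta_\lambda(\mu)e_\lambda(z).$$

The contributing $\mu$ are distinct modulo $N$. Orthogonality of the $\mathbf J_\mu$, and then of the $e_\lambda$ on $\Lambda$, gives

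$$\sum_z\|\mathbf V_z\mathbf\Gamma_{\mathcal A}-f(z)\mathbf V_z\|_F^2=N\sum_{\lambda\in\mathcal A}|\gamma_\lambda|^2\|\vartheta_\lambda\|^2\le16N/t^2.$$

By (7), $\sum_z\|\mathbf V_z(\mathbf\Gamma-\mathbf\Gamma_{\mathcal A})\|_F^2=Nm_X$. Thus $\sum_z\|\mathbf V_z\mathbf\Gamma-f(z)\mathbf V_z\|_F^2\le N\delta^2$.

The matrix $r(z)\mathbf V_z$ is the orthogonal projection of $\mathbf V_z\mathbf\Gamma$ onto the span of $\mathbf V_z$. Therefore

$$\|\mathbf V_z\mathbf\Gamma-f(z)\mathbf V_z\|_F^2=\|\mathbf V_z\mathbf\Gamma-r(z)\mathbf V_z\|_F^2+\frac NB|r(z)-f(z)|^2$$

and $(N/B)r(z)^2\le\|\mathbf V_z\mathbf\Gamma\|_F^2$. Summing over $z$ proves (9).

## Appendix B: Derivation of (12)–(15)

*1) Proof of (12).* Assume $\max|a|=1$. Stack the $\mathbf V_z$ vertically into a matrix $\mathbf V$, which is an isometry by (7). Let $\mathbf D$ and $\mathbf R$ be block diagonal with blocks $a(z)\mathbf J_\kappa^H$ and $r(z)\mathbf I$. They commute, $\mathbf R$ is Hermitian, and $\|\mathbf D\|=1$. By (9), $\mathbf\Xi=\mathbf V\mathbf\Gamma-\mathbf R\mathbf V$ has $\|\mathbf\Xi\|_F\le\sqrt N\delta$.

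Put $\mathbf Q=\sum_za(z)\mathbf T_z=\mathbf V^H\mathbf D\mathbf V$ and $\mathbf Q'=\sum_za(z)r(z)\mathbf T_z=\mathbf V^H\mathbf D\mathbf R\mathbf V$. Then

$$\mathbf Q\mathbf\Gamma-\mathbf Q'=\mathbf V^H\mathbf D\mathbf\Xi,\qquad\mathbf\Gamma\mathbf Q-\mathbf Q'=\mathbf\Xi^H\mathbf D\mathbf V,$$

and both have Frobenius norm at most $\sqrt N\delta$. For $u,v\ge0$, we have $|\sqrt{uv}-(u+v)/2|\le|u-v|/2$. Applying this entrywise in an eigenbasis of $\mathbf\Gamma$ gives

$$\big\|\mathbf\Gamma^{1/2}\mathbf Q\mathbf\Gamma^{1/2}-\tfrac12(\mathbf\Gamma\mathbf Q+\mathbf Q\mathbf\Gamma)\big\|_F\le\tfrac12\|\mathbf\Gamma\mathbf Q-\mathbf Q\mathbf\Gamma\|_F\le\sqrt N\delta.$$

Hence $\|\mathbf\Gamma^{1/2}\mathbf Q\mathbf\Gamma^{1/2}-\mathbf Q'\|_F\le2\sqrt N\delta$. The sum in (12) is $\sqrt{B/N}$ times the centered quadratic form of this matrix in $\mathbf w$. Now (6) proves (12).

*2) Proof of (13).* By (8), $\|\sum_za(z)\mathbf T_z\|_F^2=N\sum_\nu|\phi_\kappa(\nu)\,\mathsf Fa(-\nu)|^2\le N\|a\|_\Lambda^2$. Apply (6).

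*3) Proof of (14).* By treating real and imaginary parts separately, we may take $a$ real. The derivative of $F(\mathbf w)=\sum_za(z)|\mathbf w^H\mathbf T_z\mathbf w|$ in a unit direction $\mathbf u$ has modulus at most

$$2\sum_z|a(z)|\,\|\mathbf V_z\mathbf w\|\,\|\mathbf V_z\mathbf u\|\le2\Big(\sum_za(z)^2\|\mathbf V_z\mathbf w\|^2\Big)^{1/2},$$

by (7). Thus $\mathrm E\|\nabla F\|^2\le4N\|a\|_\Lambda^2$, and the Poincaré inequality gives (14).

*4) Proof of (15).* In each nonzero term of $\phi_\kappa$, the phase has modulus at most $2\pi\cdot5M_1L_1/N\le\pi/3$. Also $\sum_m\psi_a(m)\ge\sqrt a$. Hence

$$\sum_\nu|\phi_\kappa(\nu)|\ge\tfrac12\Big(\sum_\mu\psi(\mu)\Big)^2\ge B/32.$$

By (6) and the Cauchy–Schwarz inequality, $\mathrm E|W(z)|^2=B^{-1}\sum_\nu|\phi_\kappa(\nu)|^2\ge32^{-2}$. Hölder's inequality and hypercontractivity give

$$\|W(z)\|_{L^1}\ge\|W(z)\|_{L^2}^3/\|W(z)\|_{L^4}^2\ge\|W(z)\|_{L^2}/9,$$

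which proves (15).

## Appendix C: Derivation of (23)

For an integer $q\ge1$, let $n=\lfloor M/(2q)\rfloor+1\ge(2M+1)/(4q)$ and

$$p_{M,q}(u)=\Big(\frac{\sin\pi nu}{n\sin\pi u}\Big)^{2q}.$$

This trigonometric polynomial has degree at most $M/2$. For $|u|\le1/2$, it is at most $\min\{1,(2n|u|)^{-2q}\}$. Put $p_q(z)=p_{M,q}(z_1)p_{L,q}(z_2)$ and

$$U_q=\{z:\ |z_1|<4q/(2M+1),\ |z_2|<4q/(2L+1)\}.$$

Then $p_1p_q$ has frequencies in $\mathcal A$, and

$$0\le p_q\le1,\qquad p_q(0)=1,\qquad p_q\le4^{-q}\text{ outside }U_q,\qquad\textstyle\int Sp_1\le16. \tag{32}$$

Let $a=Sp_1p_q$. Let $\Lambda_1=\Lambda(2M+1,2L+1)$, which is a subgroup of $\Lambda$ with $S$ elements. Since $a,r\ge0$ and $a(0)=S$,

$$r(z)\le\operatorname{mean}_{y\in\Lambda_1}a(y)\,r(z+y).$$

The function $y\mapsto a(y-z)f(y)$ has degrees at most $2M$ and $2L$. Its means over $z+\Lambda_1$ and over $\Lambda_0$ therefore both equal its integral. Hence

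$$r(z)\le\operatorname{mean}_{y\in\Lambda_1}a(y)\,|r-f|(z+y)+\operatorname{mean}_{y\in\Lambda_0}a(y-z)\,|f(y)|. \tag{33}$$

The first term has $\Lambda$-norm at most $16\delta$, by (9) and (32).

Take $q$ as in Step 1 and $\mathcal E=\Lambda\cap(\mathcal G+U_q)$, so that $|\mathcal E|\le K(32qt)^2=s$. For $z\notin\mathcal E$, the second term of (33) is at most

$$\operatorname{mean}_{y\in\Lambda_0}Sp_1(y-z)\,\big(|f|1_{\mathcal G^c}+4^{-q}|f|\big)(y).$$

The nonnegative kernel $Sp_1(y-z)$ has mean at most $16$ in $y\in\Lambda_0$ and in $z\in\Lambda$. By Schur's test, the last expression has $\Lambda$-norm at most $16(\sqrt{\tau_X}+4^{-q})$. Since $4^{-q}\le1/t$, (23) follows.

## Appendix D: Proof of Theorem 3

We start with a subsequence of $N$ that attains the limit inferior, and pass to further subsequences as needed. In particular, we may assume that $\mathcal A\cap(\Omega_N\cup-\Omega_N)$ is constant. Let $\Pi$ be the Fourier projection onto this set. Norms of functions in this appendix are $L^2(\mathbb T^2)$ norms. For frequencies in $\mathcal A$, they equal the norms on $\Lambda_0=\Lambda_1$.

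*1) Processes with a prescribed spectrum.* For a real trigonometric polynomial $g=\sum g_\lambda e_\lambda$, define the Hermitian matrix

$$\operatorname{Op}(g)=\sum_\lambda g_\lambda e^{-j\pi\lambda_1\lambda_2/N}\mathbf J_\lambda.$$

Then $\|\operatorname{Op}(g)\|\le\sum|g_\lambda|$, and $\|\operatorname{Op}(g)^2-\operatorname{Op}(g^2)\|\to0$ by (3). If $g>0$, approximate the smooth function $(g-\frac12\min g)^{1/2}$ by a real trigonometric polynomial in the $\ell_1$ norm of the coefficients. This shows that $\operatorname{Op}(g)\succeq\frac14(\min g)\mathbf I$ for large $N$.

If $g>0$ has frequencies in $\mathcal A$, the process with correlation matrix $\operatorname{Op}(g)$ has $m_X=0$. Its $\tau_X$ tends to $\tau(g):=\min_{|\mathcal G|\le K}\|g1_{\mathcal G^c}\|_{\Lambda_0}^2/\|g\|^2$. The RS of two such processes differ in norm by $N\|g-g'\|$.

*2) Limit law of the measurements.* Let $\mathbf H_1,\dots,\mathbf H_p$ be a basis of the Hermitian matrices in the span of $\{\mathbf J_\lambda:\lambda\in\Omega_N\cup-\Omega_N\}$, orthonormal for $N^{-1}\operatorname{tr}$. We may take $p\le2P$ constant. Each $\mathbf H_i$ has norm at most $\sqrt p$. The measurements are functions of the $\mathbf x^H\mathbf H_i\mathbf x$. For $\mathbf\Gamma=\operatorname{Op}(g)$, the means of these forms depend only on $\Pi g$.

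Suppose the eigenvalues of $\mathbf\Gamma$ are bounded above and away from zero, uniformly in $N$. Along a subsequence, the matrix with entries $N^{-1}\operatorname{tr}(\mathbf\Gamma\mathbf H_i\mathbf\Gamma\mathbf H_k)$ converges to some $\mathbf\Sigma\succ0$. We claim that

$$\big(N^{-1/2}(\mathbf x^H\mathbf H_i\mathbf x-\operatorname{tr}\mathbf\Gamma\mathbf H_i)\big)_{i\le p}\longrightarrow\mathcal N(\mathbf 0,\mathbf\Sigma)\quad\text{in total variation.} \tag{34}$$

For $\mathbf u\in\mathbb R^p$, let $\sigma_n$ be the eigenvalues of $N^{-1/2}\mathbf\Gamma^{1/2}(\sum u_i\mathbf H_i)\mathbf\Gamma^{1/2}$. With constants $c',C'$ independent of $N$ and $\mathbf u$, we have $\sum\sigma_n^2\ge c'\|\mathbf u\|^2$ and $\max\sigma_n^2\le C'\|\mathbf u\|^2/N$. The characteristic function $\prod_ne^{-j\sigma_n}/(1-j\sigma_n)$ thus tends to $\exp(-\mathbf u^T\mathbf\Sigma\mathbf u/2)$.

By concavity of the logarithm, its modulus is at most $(1+C'\|\mathbf u\|^2/N)^{-c'N/(2C')}$. This bound decreases with $N$ and is eventually integrable. The densities therefore converge pointwise, and Scheffé's lemma proves (34).

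*3) Bumps and majorants.* Let $q=\lceil\log_{16}(C_1/\tau_0)\rceil$, with $C_1$ a large absolute constant. Put $b=\sqrt S\,p_1p_q$ and $b_y=b(\cdot-y)$ for $y\in\Lambda_0$. Since $b(0)=\sqrt S$, we have $\|b\|\ge1$. By (32), the Fourier coefficients of $b$ and of $\sqrt Sp_1$ have modulus at most $16/\sqrt S$. Hence

$$\|\Pi b_y\|^2\le512P/S\le\tfrac12,\qquad\Big\|\sum_yc_yb_y\Big\|^2\le256\sum_yc_y^2, \tag{35}$$

and the second bound also holds for translates of $\sqrt Sp_1$.

For a set $\mathcal Y\subseteq\Lambda_0$ of $J$ points, let $\bar b=J^{-1/2}\sum_{y\in\mathcal Y}b_y$. Then $1\le\|\bar b\|\le16$. The part of $\bar b$ outside $\mathcal Y+U_q$ has $\Lambda_0$-norm at most $16\cdot4^{-q}\le16\sqrt{\tau_0/C_1}$.

Let $\Phi$ be the product of the unit-integral Fejér kernels of degrees $M$ and $L$. For $g\ge0$ on $\Lambda'=\Lambda(4M+2,4L+2)$, define

$$\mathcal Mg(z)=9\operatorname{mean}_{y\in\Lambda'}g(y)\Phi(z-y).$$

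This function has frequencies in $\mathcal A$, and $\|\mathcal Mg\|\le9\|g\|_{\Lambda'}$. Moreover, if $u$ has frequencies in $\mathcal A$ and $|u|\le g$ on $\Lambda'$, then $|u|\le\mathcal Mg$ everywhere. Indeed, $u$ is reproduced from its values on $\Lambda'$ by the de la Vallée Poussin kernel

$$\Phi(z)\,\big(4\cos^2(\pi(M+1)z_1)-1\big)\big(4\cos^2(\pi(L+1)z_2)-1\big),$$

whose modulus is at most $9\Phi$.

*4) Parts (a) and (b).* For a small absolute constant $c_1$, put

$$\zeta^2=c_1\min\{1,\tau_0S/P\},\quad v=\zeta\big(\mathcal M|\Pi b|+\sqrt{P/S}\big),\quad f_0=b+v,\quad f_1=f_0+\zeta(b-\Pi b).$$

Then $b<f_i\le2b+2v$ and $\|v\|^2\le Cc_1\tau_0$. Also $|U_q\cap\Lambda_0|\le64q^2\le K$. Hence $\tau(f_i)<\tau_0$ and $\|f_i\|\le C$. Furthermore, $\Pi f_0=\Pi f_1$ and $\|f_1-f_0\|^2\ge\zeta^2/2$.

Under hypothesis $i$, draw $\mathbf u$ uniformly from $[-R,R]^p$ and set

$$\mathbf\Gamma=\operatorname{Op}(f_i)+N^{-1/2}\sum_ku_k\mathbf H_k.$$

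For fixed $R$, the perturbation has operator norm $O(N^{-1/2})$ and changes $(\gamma_\lambda)$ by $O(N^{-1/2})$ in norm. It gives $m_X=0$ in case (a) and $m_X=O(1/N)$ in case (b). All these processes are therefore admissible for large $N$.

Subtract the common values $\operatorname{tr}(\operatorname{Op}(f_i)\mathbf H_k)$ from the quadratic forms and divide by $\sqrt N$. By (34) and dominated convergence, the resulting law tends in total variation to that of $\mathbf u+\mathcal N(\mathbf 0,\mathbf\Sigma_i)$. The matrices $\mathbf\Sigma_i$ do not depend on $\mathbf u$ or $R$. For large $R$, both limit laws are within $1/8$ of the uniform law on the cube. Le Cam's two-hypothesis bound [23] now gives $\mathcal R\ge c\zeta^2$.

*5) Part (c).* Let $J_0$ be either $\lfloor K/81\rfloor$ or $P$. In both cases, $q^2\le J_0\le P$ and $J_0$ exceeds a large absolute constant. Choose $\mathcal Y$ as a square of side $\lfloor\sqrt{J_0}\rfloor$ in $\Lambda_0$. If the square does not fit, use the largest strip of at most $J_0$ points that spans the shorter period. Then $J_0/4\le J\le J_0$, and $\mathcal Y+U_q$ contains at most $81J$ grid points.

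For $\theta\in\{\pm1\}^{\mathcal Y}$, put

$$h_\theta=J^{-1/2}\sum_y\theta_y(b_y-\Pi b_y),\qquad g=\Big(\frac{2\log(16S)}J\sum_y|\Pi b_y|^2\Big)^{1/2},\qquad v=\mathcal Mg+\sqrt{P/S}.$$

By (35), $\|v\|^2\le C(P/S)\log S$. By the hypothesis of (c), this is a small multiple of $\tau_0$. Hoeffding's inequality at the $4S$ points of $\Lambda'$ shows that at least half of all $\theta$ satisfy $|J^{-1/2}\sum\theta_y\Pi b_y|\le g$ on $\Lambda'$. For these $\theta$, we have $|h_\theta|<\bar b+v$ everywhere.

For independent uniform $\theta,\theta'$, the quadratic form $\|h_\theta-h_{\theta'}\|^2$ has mean at least one. Its $J\times J$ matrix has norm at most $256/J$, by (35). The Hanson–Wright inequality [22] shows that it is below $1/2$ with probability at most $2e^{-cJ}$. Random selection from the good half thus gives a set $\Theta$ of at least $e^{cJ}$ good sign vectors, with a smaller $c$, whose $h_\theta$ have pairwise squared distances at least $1/2$.

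Let $\zeta^2=c_1J/P\le1/4$, and let $c_2$ be a small absolute constant. We use two families:

$$J_0=\lfloor K/81\rfloor:\qquad f_*=\bar b+v,\qquad f_\theta=f_*+\zeta h_\theta;$$

$$J_0=P:\qquad f_*=b+c_2\sqrt{\tau_0}\,(\bar b+v),\qquad f_\theta=f_*+c_2\sqrt{\tau_0}\,\zeta h_\theta.$$

In both, $1\le\|f_*\|\le C$ and $\tau(f_*)<\tau_0/9$. To see the latter, take for $\mathcal G$ the grid points of $\mathcal Y+U_q$ and of $U_q$, respectively. For $\theta\in\Theta$, we have $\Pi f_\theta=\Pi f_*$ and $(1-\zeta)f_*<f_\theta<(1+\zeta)f_*$. Thus $\tau(f_\theta)<\tau_0$, and for large $N$,

$$(1-\zeta)\operatorname{Op}(f_*)\preceq\operatorname{Op}(f_\theta)\preceq(1+\zeta)\operatorname{Op}(f_*).$$

For Hermitian $\mathbf H$, $\operatorname{tr}(\mathbf\Gamma\mathbf H\mathbf\Gamma\mathbf H)$ is monotone in $\mathbf\Gamma\succeq0$. The limit covariances in (34) therefore satisfy

$$(1-\zeta)^2\mathbf\Sigma_*\preceq\mathbf\Sigma_\theta\preceq(1+\zeta)^2\mathbf\Sigma_*.$$

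The centering in (34) is the same for all $\theta$. The Kullback–Leibler divergence of $\mathcal N(\mathbf 0,\mathbf\Sigma_\theta)$ from $\mathcal N(\mathbf 0,\mathbf\Sigma_*)$ is at most $Cp\zeta^2\le Cc_1J$. For small $c_1$, Fano's inequality [23] and (34) show that every test for $\theta\in\Theta$ has average error probability at least $1/2-o(1)$.

The squared separation is at least $cK/P$ in the first family and $c\tau_0$ in the second. Hence $\mathcal R\ge c\max\{K/P,\tau_0\}$, which proves (c).
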